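# Retrieval Beyond the Mask: The Capacity of Modern Hopfield Models with Moving Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many memories a sparse-structured modern Hopfield model can retrieve when its mask is blind to the query and changes at every update. The existing theory requires the target to lie in the mask, so a blind mask of size $k$ serves only $k$ memories. We show that the state can carry the query through many updates that never see the target. For random patterns in dimension $d$ and a sliding window, the capacity is $(1+o(1))\,k^2\ln d/(ed)$ over a wide range of $k$. No order-preserving replacement of softmax gains more than a factor $e/2$, and that factor is attained. Up to powers of $d$, the quadratic law also holds for independent random masks, and for all queries in all basins at once. For exponentially large masks we find the exact capacity exponent. The full exponent of the dense model is reached by masks that contain an exponentially small fraction of the memories.

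## 1 Introduction

We study how small the mask of an efficient modern Hopfield model can be. Hu et al. (2025) obtain sub-quadratic models by restricting the softmax update of Ramsauer et al. (2021) to $k$ of the $M$ memories. Their two efficient masks, the random mask and the sliding window, do not depend on the content of the query. This leaves three questions.

- **(Q1) Absent Targets.** Their error bound and storage condition assume that the mask contains the target, and they report that retrieval fails otherwise (their Appendix B). A blind mask contains the target with probability $k/M$. Can iteration remove the assumption?
- **(Q2) The Critical Mask Size.** Each update replaces the state by an average of the memories in the mask. How large must $k$ be for the query to survive until its target appears?
- **(Q3) Better Rules.** Can other temperatures or other attention weights do substantially better?

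**Overview of Our Theoretical Results.** An update on unrelated memories shrinks the state and turns it by a small random angle. For softmax, the mean squared angle is at least about $ed/k$. The target appears after about $M/k$ updates, so the critical mask size is near $\sqrt M$. This is the exponent of the $\sqrt L$ window that Hu et al. (2025, Example 2) use for sequences of length $L=M$.

**Contributions.**

- For **(Q1)**, we prove that every memory is retrieved from its whole basin, although almost all masks omit it (Theorem 4.2 and its corollaries).
- For **(Q2)**, we find the capacity of a sliding window up to a factor $1+o(1)$ (Theorem 4.1). At exponential load we find the exact exponent for both windows and independent random masks (Theorem 4.4).
- For **(Q3)**, we find the optimal constant among order-preserving weights (Theorem 4.1). We also show that adaptive temperatures cannot beat the quadratic law (Theorem 4.3).

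**Notations.** Norms are Euclidean, $[M]=\{1,\dots,M\}$, and $P_q$ is the projection onto $q^\perp$. Limits are taken as $d\to\infty$, and "whp" means with probability $1-o(1)$. The letters $c,C$ denote positive constants.

**Organization.** Section 2 recalls the model, Section 3 introduces moving masks, and Section 4 states the capacity theorems. Appendices B and C contain the proofs.

### 1.1 Related Work

**Sparse and Efficient Hopfield Models.** Hu et al. (2023) and Santos et al. (2024) obtain sparse weights after scoring every memory. Hoover et al. (2024) approximate the dense energy with random features. The closest work is Hu et al. (2025), whose masked update we iterate. We know of no earlier capacity bound for masks that usually omit the target.

**Dense Capacity.** Lucibello and Mézard (2024) compute retrieval thresholds for the dense model from the random energy model of Derrida (1981). Their threshold is our benchmark at exponential load. The factor two in Theorem 4.4 comes from a second moment of Gibbs weights, as in the fluctuation theory of Bovier et al. (2002).

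**Deep Random Attention.** Giorlandino and Goldt (2025) study signal propagation in attention through the random energy model. Fedorov et al. (2026) and Koubbi et al. (2026) derive diffusions on the sphere for transformers with random weights. In our setting the noise comes from the stored memories, which may recur, and the goal is a retrieval threshold.

## 2 Background: Sparse-Structured Modern Hopfield Models

The memories $\xi_1,\dots,\xi_M$ are independent and uniform on the unit sphere of $\mathbb R^d$. For a mask $\mathcal M\subseteq[M]$ of size $k$, put
$$F_{\mathcal M}(y)=\frac{\sum_{\nu\in\mathcal M}e^{\langle y,\xi_\nu\rangle}\xi_\nu}{\sum_{\nu\in\mathcal M}e^{\langle y,\xi_\nu\rangle}}.$$
The auto-associative update of Hu et al. (2025) is $\mathcal T_{\rm Sparse}(x)=F_{\mathcal M}(\beta x)$. Their basin around $\xi_\mu$ is the ball whose radius $R$ is half the minimum distance between memories. If $\ln M=o(d)$, then $R\to1/\sqrt2$ in probability.

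Let $U$ be one coordinate of a uniform unit vector. Define
$$Z(r)=\mathbb E e^{rU},\quad A(r)=\frac{Z'(r)}{Z(r)},\quad I(u)=-\tfrac12\ln(1-u^2),\quad \psi(b)=\max_u\,\{bu-I(u)\}.$$
For an overlap $s\in(0,1)$, set
$$g(b)=bs-\psi(b),\qquad b_s=\frac{s}{1-s^2}.$$
On $[0,b_s]$, the function $g$ increases from $0$ to $I(s)$.

For $b\le b_s$, the dense model with $\beta=bd$ retrieves a typical query of overlap $s$ in one step up to $M=e^{g(b)d+o(d)}$ (Lucibello and Mézard, 2024). Beyond the exponent $I(s)$, the target is no longer the memory nearest to the query. We use these two facts only for comparison.

## 3 Modern Hopfield Models with Moving Masks

**High-Level Overview.** Section 3.1 defines the dynamics and the retrieval probability. Section 3.2 describes what happens while the target is absent.

### 3.1 Retrieval Dynamics

**Definition 3.1 (Schedules).** Let $M=nk$. A *schedule* is a sequence of masks $\mathcal M_1,\mathcal M_2,\dots$ of size $k$, independent of the memories, the target and the query.

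- A *sweep* visits the $n$ blocks of a partition of $[M]$. An example is a window that advances by its own width.
- *Independent masks* are independent uniform $k$-subsets of $[M]$.
- A finite schedule is *balanced* if each index occurs in at most $d^2$ masks.

We write $\tau_\mu$ for the first $t$ with $\mu\in\mathcal M_t$.

**Definition 3.2 (Dynamics).** From a unit query $q_0$, and with gains $r_t\ge0$, iterate
$$x_t=F_{\mathcal M_t}(r_{t-1}q_{t-1}),\qquad q_t=x_t/\|x_t\|.$$
If $x_t=0$, put $q_t=q_{t-1}$. Our positive results concern two choices, each with a parameter $r$.

- The *plain dynamics* is $x_t=F_{\mathcal M_t}(\beta x_{t-1})$, with $\beta=r/A(r)$ and $x_0=A(r)q_0$. This is the unmodified update $\mathcal T_{\rm Sparse}$, after one rescaling of the query. Here $r_t=\beta\|x_t\|$.
- The *normalized dynamics* has $r_t\equiv r$. Normalization between updates is also used by Fang et al. (2026).

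Our negative results allow more freedom. Gains are *radial* if $r_t$ is a function of $t,\|x_1\|,\dots,\|x_t\|$. This covers every $\beta$, every initial norm and every prescribed temperature schedule. Gains are *adaptive* if $r_t$ is any function of $q_0$ and of the masks and memories used so far.

A *score rule* replaces softmax by any probability vector determined by $t$, the earlier norms and the current scores $\langle q_{t-1},\xi_\nu\rangle$, provided that a higher score never gets a lower weight. Examples are softmax with radial gains, top-$K$, sparsemax, entmax, and nonnegative nondecreasing dot-product kernels.

**Definition 3.3 (Retrieval Probability).** Fix $s\in(0,1)$ and $0<\epsilon<(1-s)/2$. Choose $\mu$ uniformly, and choose $q_0$ uniformly among the unit vectors with $\langle q_0,\xi_\mu\rangle=s$. Put
$$\mathsf P=\Pr\big(\|x_{\tau_\mu}-\xi_\mu\|\le\epsilon\big).$$

For a sweep with load exponent below $I(s)$, no other update can succeed. Whp every other memory has overlap at most $s$ with $\xi_\mu$, and so does every average of them.

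### 3.2 Updates without the Target

Call an update *fresh* if its $k$ memories are independent of the past. Let $\theta_t$ be the angle between $q_{t-1}$ and $q_t$. The *loss* of a fresh update is the conditional mean of $\sin^2\theta_t$. For softmax it depends only on the gain, and we denote it by $\gamma(r)$.

**Lemma 3.1 (Overlap).** Under fresh updates with a score rule, every fixed unit vector $z$ satisfies
$$\mathbb E\Big(\langle q_t,z\rangle-\langle q_0,z\rangle\prod_{i\le t}\cos\theta_i\Big)^2\le\frac1{d-1}.$$

The product of cosines is classical for isotropic walks on spheres (Roberts and Ursell, 1960).

**Lemma 3.2 (Minimal Loss).** Suppose $k/d\to\infty$ and $\ln k=o(d)$. Then $\inf_{r\ge0}\gamma(r)\ge(e-o(1))d/k$. Uniformly over score rules, the loss is at least $(2-o(1))d/k$.

*Proof.* Appendix C.1 proves both lemmas. ∎

## 4 Theoretical Analysis

### 4.1 Memory Capacity of a Sweep

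**Theorem 4.1 (Sharp Capacity).** Consider a sweep with $k\ge d^3$ and $\ln k=d^{o(1)}$. Put
$$M^\star=\frac{k^2\ln d}{e\,d}.$$

1. The plain and normalized dynamics with $r=\sqrt d$ have $\mathsf P=\min\{1,M^\star/M\}+o(1)$.
2. Softmax with any radial gains has $\mathsf P\le\min\{1,M^\star/M\}+o(1)$.
3. Every score rule has $\mathsf P\le\min\{1,\tfrac e2M^\star/M\}+o(1)$. A nondecreasing dot-product kernel attains equality.

*Proof.* The argument is in Appendix C.2. ∎

### 4.2 Memory Retrieval from Whole Basins

For $\sigma<s$, call a unit vector $q$ an *$(s,\sigma)$-cue* for $\mu$ if $\langle q,\xi_\mu\rangle\ge s$ and $\langle q,\xi_\nu\rangle\le\sigma$ for all $\nu\ne\mu$. A cue may depend on all the memories and on the schedule.

**Theorem 4.2 (Uniform Retrieval).** For every $B\ge1$ there is a $C$ such that the following holds for large $d$. Fix a balanced schedule. Suppose that $M\le e^{Bd}$, $2\le r\le Bd$, and
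$$\Omega:=\frac{MZ(2r)+e^{2r\sigma}}{k^2Z(r)^2}\le d^{-C}.$$
With probability at least $1-e^{-d^2}$, for every scheduled $\mu$ and every $(s,\sigma)$-cue $q_0$ for $\mu$, both the plain and the normalized dynamics satisfy
$$\max_{t<\tau_\mu}\|q_t-q_0\|\le d^{-2},\qquad \|x_{\tau_\mu}-\xi_\mu\|\le CkZ(r)e^{-rs}.$$

**Corollary 4.2.1 (Square-Root Masks Suffice).** For every $\rho\in(0,1/\sqrt2)$ there is a $C$ with the following property. Suppose $\ln k=o(d)$ and
$$k\le M\le k^2d^{-C}e^{-C(\ln k)^2/d}.$$
Use a sweep or independent masks, and either dynamics with a suitable $r=\Theta(\ln k)$. Whp, $\|x_{\tau_\mu}-\xi_\mu\|=o(1)$ simultaneously for all $\mu$ and all $q_0=x/\|x\|$ with $\|x-\xi_\mu\|\le\rho$.

**Corollary 4.2.2 (Permanent Storage).** In Corollary 4.2.1, repeat a sweep forever with the normalized dynamics. Whp, $\sup_{t\ge\tau_\mu}\|q_t-\xi_\mu\|=o(1)$ for all those memories and queries.

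*Proof.* Appendix C.3 proves all three statements. ∎

**Remark 4.1 (Detecting Retrieval).** The proof gives $\|x_t\|=(1+o(1))A(r)$ for $1\le t<\tau_\mu$, and this is bounded away from one. The norm of the output therefore signals the retrieval step.

### 4.3 Limits of Adaptive Temperatures and the Exact Exponent

**Theorem 4.3 (Square-Root Masks Are Necessary).** Suppose $k/d\to\infty$, $\ln k=o(d)$ and $M/(dk^2)\to\infty$. For a sweep or independent masks, softmax with any adaptive gains has $\mathsf P\to0$.

**Theorem 4.4 (Exact Exponent).** Fix $0<b_0\le b_s/2$. Let $k=e^{g(b_0)d+o(d)}$ and $M=e^{\alpha d+o(d)}$, and use a sweep or independent masks.

1. If $\alpha<g(2b_0)$, then $\mathsf P\to1$ for both the plain and the normalized dynamics, with a suitable $r=\Theta(d)$.
2. If $\alpha>g(2b_0)$, then $\mathsf P\to0$ for softmax with any adaptive gains.

*Proof.* Both theorems are proved in Appendix C.4. ∎

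**Remark 4.2 (Doubling Rule).** At the level of exponents, a mask whose size is the dense capacity at $\beta$ serves as many memories as the dense model at $2\beta$. The choice $b_0=b_s/2$ reaches the largest possible exponent $I(s)$. For $s=1/\sqrt2$ this takes $k\approx M^{0.84}$.

## 5 Conclusion and Discussion

The assumption that the mask contains the target can be removed by moving the mask. A blind mask of size $k$ then serves about $k^2$ memories, and Theorem 4.4 gives the exact correction at exponential load.

**Comparing with Existing Works.** Hu et al. (2025) guarantee retrieval for the $k$ memories inside a mask. Our guarantees cover all $M$ memories, and our converses show that the constant in Theorem 4.1 and the exponent in Theorem 4.4 are optimal.

**Width-Depth Tradeoff.** An update costs $O(kd)$, and retrieval takes about $M/k$ updates. Moving masks therefore reduce the cost of each layer and the cost of holding a retrieved memory. They do not reduce the total work per query.

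# Supplementary Material

## A Limitations and Future Work

Our results are asymptotic and concern uniform random memories. The converses apply when each update replaces the state. They do not cover residual connections, algorithms that score memories against a saved copy of the query, or schedules with permanent global tokens.

For independent masks, the converses concern the first appearance of the target. For polynomial $k$ they match our positive results only up to a power of $d$, and the sharp constant remains open.

## B Supplementary Theoretical Backgrounds

**Spherical Coordinates.** The density of $U$ is $c_d(1-u^2)^{(d-3)/2}$ with $c_d\asymp\sqrt d$. We use the following standard consequences.

- $\mathbb EU^2=1/d$ and $1\le Z(r)\le e^{r^2/2d}$.
- $\sqrt d\,U$ converges to a standard Gaussian, together with all exponential moments.
- For fixed $u\in(0,1)$ and $b>0$, $\Pr(U\ge u)=e^{-dI(u)+o(d)}$ and $Z(bd)=e^{d\psi(b)+o(d)}$. The maximum defining $\psi(b)$ is attained at $\psi'(b)$, and $\psi'(b_s)=s$.

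Integrating the density over $[u,u+1/(du)]$ also gives
$$\Pr(U\ge u)\ge \frac{c\,e^{-dI(u)}}{u\sqrt d}\qquad(d^{-1/2}\le u\le s).\tag{B.1}$$

**Lemma B.1 (Radial Contraction).** In the plain dynamics, put $\ell_t=\ln(r_t/r)$ and $\lambda=r^2/(4(d+2+r)^2)$. If $r_{t-1}\ge r/2$, then
$$|\ell_t|\le(1-\lambda)|\ell_{t-1}|+\Big|\ln\frac{\|x_t\|}{A(r_{t-1})}\Big|.$$

*Proof.* Write $A_d$ to display the dimension. This function is the ratio of the modified Bessel functions of orders $d/2$ and $d/2-1$. Their recurrence gives $\rho/A_d(\rho)=d+\rho A_{d+2}(\rho)$, so $A_d(\rho)\ge\rho/(d+\rho)$. Each $A_d$ is increasing, since its derivative is a variance. Hence
$$0\le\frac{\mathrm d\ln A_d}{\mathrm d\ln\rho}\le1-\frac{\rho A_{d+2}}{d+\rho A_{d+2}}\le1-\frac{\rho^2}{(d+2+\rho)^2}.$$
Now use $\ell_t=\ln(A(r_{t-1})/A(r))+\ln(\|x_t\|/A(r_{t-1}))$. ∎

The next lemma is a standard symmetrization bound; compare Panchenko (2003).

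**Lemma B.2.** Let the $X_i$ be independent, with $v=\sum\mathbb EX_i^2<\infty$. For $x>0$,
$$\Pr\Big(\big|\textstyle\sum(X_i-\mathbb EX_i)\big|>(3x+2)\sqrt{\sum X_i^2+v}\Big)\le4e^{-x^2/2}.$$

*Proof.* With probability at least $1/2$, an independent copy satisfies $|\sum(X_i'-\mathbb EX_i)|\le2\sqrt v$ and $\sum X_i'^2\le4v$. Together with the displayed event, this forces $|\sum(X_i-X_i')|>x\sqrt{\sum(X_i-X_i')^2}$. That has probability at most $2e^{-x^2/2}$, by Hoeffding's inequality for random signs. ∎

The last lemma is a borderline case of the sewing argument of Gubinelli (2004) and Davie (2008). For an interval $J$ of indices, a subscript $J$ denotes the sum over $J$.

**Lemma B.3.** Let $q_0,\dots,q_{t-1}\in Q\subseteq\mathbb R^d$, $q_t\in\mathbb R^d$, $v_i:Q\to\mathbb R^d$ and $w_i\ge0$. Suppose that each $v_J$ has supremum norm and Lipschitz constant at most $K\sqrt{w_J}$, and that
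$$\|q_i-q_{i-1}-v_i(q_{i-1})\|\le Kw_i\qquad(i\le t).$$
If $(1+K\lceil\log_2t\rceil)\sqrt{w_{[t]}}\le1$, then $\|q_t-q_0\|\le2K\sqrt{w_{[t]}}$.

*Proof.* For $J=(a,b]$ put $E_J=q_b-q_a-v_J(q_a)$. We show by induction on $j\le\lceil\log_2t\rceil$ that $|J|\le2^j$ implies $\|E_J\|\le(K+jK^2)w_J$. This bound gives $\|q_b-q_a\|\le2K\sqrt{w_J}$.

The case $j=0$ is assumed. Otherwise split $J$ at $m$ into $J_1,J_2$ of lengths at most $2^{j-1}$. Then
$$\|E_J-E_{J_1}-E_{J_2}\|=\|v_{J_2}(q_m)-v_{J_2}(q_a)\|\le2K^2\sqrt{w_{J_1}w_{J_2}}\le K^2w_J.\qquad∎$$

## C Proofs of Main Text

### C.1 Lemmas 3.1 and 3.2

In a fresh update from $q$, write $\xi_\nu=u_\nu q+\sqrt{1-u_\nu^2}\,v_\nu$. The scores $u_\nu$ are independent copies of $U$. The $v_\nu$ are independent uniform unit vectors in $q^\perp$, independent of the scores. With weights $p$, the output is
$$x=\Big(\sum p_\nu u_\nu\Big)q+x^\perp,\qquad x^\perp=\sum p_\nu\sqrt{1-u_\nu^2}\,v_\nu.\tag{C.1}$$

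*Proof of Lemma 3.1.* Let $D_t$ consist of the scores and of $\|x^\perp\|$ at step $t$. Given the entire past, the law of $D_t$ depends only on $D_1,\dots,D_{t-1}$. Given also $D_t$, the direction $e_t$ of $x^\perp$ is uniform in $q_{t-1}^\perp$. So $e_t$ stays conditionally uniform when we further condition on the whole sequence $D$. That sequence determines all the angles.

Let $\Delta_t$ be the difference in the statement. Then $\Delta_t=\Delta_{t-1}\cos\theta_t+\langle e_t,z\rangle\sin\theta_t$, and
$$\mathbb E[\Delta_t^2\mid D]\le\cos^2\theta_t\,\mathbb E[\Delta_{t-1}^2\mid D]+\frac{\sin^2\theta_t}{d-1}.$$
The claim follows by induction from $\Delta_0=0$. ∎

*Proof of Lemma 3.2.* Given the scores, $\|x^\perp\|^2$ has mean $\sum p_\nu^2(1-u_\nu^2)$ and relative variance at most $2/(d-1)$. Also $\max|u_\nu|=o(1)$ whp. Put $\zeta_\nu=\sqrt d\,u_\nu$. Then whp
$$\tan^2\theta=(1+o(1))\frac{d}{kY^2},\qquad Y=\frac{|\sum p_\nu\zeta_\nu|}{\sqrt k\,\|p\|}.$$
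Since $d/k\to0$, it suffices to bound $Y^2$. As $p\ge0$, Cauchy–Schwarz gives
$$Y^2\le\frac1k\max\Big\{\sum(\zeta_\nu)_+^2,\ \sum(\zeta_\nu)_-^2\Big\}\to\frac12$$
in probability. This proves the claim for score rules.

For softmax write $r=b\sqrt d$. If $b\le3$, Chebyshev's inequality gives $Y=be^{-b^2/2}+o(1)\le e^{-1/2}+o(1)$ whp, with rates uniform in $b$. If $b>3$, use
$$Y\le\frac3{\sqrt k\,\|p\|}+\Big(\frac1k\sum\zeta_\nu^2\,\mathbf 1\{|\zeta_\nu|>3\}\Big)^{1/2}.$$
The norm $\|p\|$ is nondecreasing in $b$, because $\ln\|p\|^2=\Lambda(2b)-2\Lambda(b)$ for the convex function $\Lambda(b)=\ln\sum e^{b\zeta_\nu}$. So whp the first term is at most $3e^{-9/2}+o(1)$ and the second is below $0.2$. Their sum is below $e^{-1/2}$. ∎

### C.2 Theorem 4.1

We first record a necessary condition for retrieval. If $\limsup(\ln k)/d<I(s)$, then whp all other members of $\mathcal M_{\tau_\mu}$ have overlap at most $s$ with $\xi_\mu$. Retrieval then implies $1-\epsilon\le p_\mu+(1-p_\mu)s$. Therefore
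$$p_\mu>\tfrac12,\quad\text{and the target has the top score.}\tag{C.2}$$

In a sweep, $\tau_\mu$ is uniform on $[n]$. The earlier updates are fresh, and their memories are independent of $(q_0,\xi_\mu)$. Put $T^\star=M^\star/k\to\infty$ and fix $\eta\in(0,1)$.

**Upper bounds.** Suppose $\tau_\mu-1\ge(1+\eta)T^\star$. For softmax, Lemma 3.2 gives $\mathbb E\prod_{i<\tau_\mu}\cos^2\theta_i\le1/d$. By Lemma 3.1, the score of the target has second moment $O(1/d)$. The largest of the other $k-1$ scores, multiplied by $\sqrt d$, tends to infinity in probability. So (C.2) fails whp, uniformly in $\tau_\mu$.

Letting $\eta\to0$ proves part 2. Replacing $e$ by $2$ proves the bound in part 3.

**Lower bound for softmax.** Run $T=\lfloor(1-\eta)T^\star\rfloor\le k$ fresh updates. At gain $b\sqrt d$ with $b\in[\frac12,2]$, the output is $(S_1q/\sqrt d+S_\perp)/S_0$, where
$$(S_0,S_1,S_\perp)=\frac1k\sum_\nu e^{b\zeta_\nu}\Big(1,\ \zeta_\nu,\ \sqrt{1-u_\nu^2}\,v_\nu\Big).$$
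The summands have bounded moments of every order. By the Marcinkiewicz–Zygmund inequality in Hilbert space, the centered twentieth moment of this vector is $O(k^{-10})$. Hence it is within $k^{-2/5}$ of its mean, except with probability $O(k^{-2})$. In that case
$$\frac{\|x\|}{A(b\sqrt d)}=1+O(k^{-2/5}+dk^{-4/5})=1+O(d^{-6/5}).$$
Lemma B.1 has $\lambda\asymp1/d$. By induction and a union bound, whp all gains up to time $T$ have $b=1+O(d^{-1/5})$, in either dynamics. We stop the process if one of these estimates fails.

For such $b$ we have $\mathbb ES_1\to\sqrt e$, $k\,\mathbb E\|S_\perp\|^2\to e^2$ and $k^2\,\mathbb E\|S_\perp\|^4=O(1)$. Chebyshev's inequality for martingales gives, whp,
$$\sum_{i\le T}\tan^2\theta_i=\sum_{i\le T}\frac{d\,\|S_\perp^{(i)}\|^2}{(S_1^{(i)})^2}\le(e+o(1))\frac{Td}{k}\le(1-\eta+o(1))\ln d.$$
All the angles are acute, and $\cos\theta\ge e^{-\frac12\tan^2\theta}$. So every partial product of cosines is at least $d^{-1/2+\eta/3}$.

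If $\tau_\mu\le T$, Lemma 3.1 shows that the score of the target is whp at least $\frac s2d^{-1/2+\eta/3}$. Its unnormalized weight is at least $\exp(\frac s4d^{\eta/3})\gg k$. The other weights sum to $O(k)$ whp, so the target is retrieved. Letting $\eta\to0$ proves part 1.

**Lower bound in part 3.** Put $L=\sqrt{6\ln k/d}$ and use weights proportional to $u_+(1+k\mathbf 1\{u>L\})$, or uniform weights if these all vanish. Since $\Pr(U>L)\le k^{-3}$, whp no unrelated score exceeds $L$ during $k$ updates.

Repeat the preceding argument with $(\zeta_\nu)_+$ in place of $e^{b\zeta_\nu}$. No control of the norm is needed. Now $\mathbb ES_1=\frac12$ and $k\,\mathbb E\|S_\perp\|^2\to\frac12$, so the constant $e$ becomes $2$. The score of the target exceeds $L$, and its weight is at least $kL$. The other weights sum to $O(k/\sqrt d)=o(kL)$. ∎

### C.3 Theorem 4.2 and Its Corollaries

Write $X\lesssim Y$ if $X\le d^{C_0}Y$ for large $d$, where $C_0$ does not depend on $C$. We choose $C$ last. A balanced schedule has length $T\le d^2M/k=e^{O(d)}$.

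**Step 1: Uniform estimates.** Define
$$G_t(y)=\frac{\sum_{\nu\in\mathcal M_t}e^{\langle y,\xi_\nu\rangle}-kZ(\|y\|)}{kZ(r)},\qquad \omega_t(y)=\frac{\sum_{\nu\in\mathcal M_t}e^{2\langle y,\xi_\nu\rangle}+kZ(2\|y\|)}{k^2Z(r)^2}.$$
Fix $y$ and an interval $J$, and let $n_\nu\le d^2$ count the occurrences of $\nu$ during $J$. Each partial derivative of $G_J$ is a centered sum of the independent variables $n_\nu e^{\langle y,\xi_\nu\rangle}\pi(\xi_\nu)/(kZ(r))$, where $\pi$ is a monomial.

Apply Lemma B.2 with $x=d^2$. Take a union bound over intervals, over derivatives of order at most two, and over a net of mesh $e^{-d^{3/2}}$ in the ball $\|y\|\le r+1$. These are $e^{O(d^{5/2})}$ events. All the functions involved are $e^{O(d)}$-Lipschitz, and $\omega_J\ge e^{-O(d)}$, so the bounds extend off the net. Except with probability $e^{-d^3}$,
$$\|\nabla^jG_J(y)\|\lesssim\sqrt{\omega_J(y)}\qquad(j=0,1,2;\ \text{all }J;\ \|y\|\le r+1).\tag{C.3}$$

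Independent variables $X_i\in[0,m]$ satisfy $\Pr(\sum X_i>2\sum\mathbb EX_i+mx)\le e^{-x}$. Use this with $x=d^3$ on a $1/r$-net of the sphere. Except with probability $e^{-d^3/2}$, for all unit $q$ and all $t$,
$$\sum_{\nu\in\mathcal M_t}e^{r\min\{\langle q,\xi_\nu\rangle,\sigma\}}\le e\big(2kZ(r)+d^3e^{r\sigma}\big)=O(kZ(r)),\tag{C.4}$$
$$\sum_{\nu\in[M]}e^{2r\min\{\langle q,\xi_\nu\rangle,\sigma\}}\le e^2\big(2MZ(2r)+d^3e^{2r\sigma}\big).\tag{C.5}$$
The rest of the proof is deterministic.

**Step 2: Confinement.** Fix a cue $q_0$ for $\mu$ and put $\omega_i=\omega_i(rq_0)$. By (C.5) and balance, $\sum_{i<\tau_\mu}\omega_i\lesssim\Omega$. On the ball $\mathcal B=\{y:\|y-rq_0\|\le1\}$ we have
$$\omega_i(y)\le e^2\omega_i,\qquad e^{-1}\le \frac{Z(\|y\|)}{Z(r)}\le e,\qquad A(\|y\|)\ge\frac1{d+1}.$$

We prove by induction that $\|q_t-q_0\|\le d^{-2}$ and $|r_t-r|\le d^{-1}$ for $t<\tau_\mu$. Assume this at all times before $t$. For $i\le t$, both $y=r_{i-1}q_{i-1}$ and $rq_{i-1}$ lie in $\mathcal B$, and
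$$x_i=\frac{Z'(r_{i-1})q_{i-1}+Z(r)\nabla G_i(y)}{Z(r_{i-1})+Z(r)G_i(y)}.$$
By (C.3), $|\ln(\|x_i\|/A(r_{i-1}))|\lesssim\sqrt{\omega_i}$. In Lemma B.1 we have $1/\lambda\lesssim1$, so Young's convolution inequality gives
$$\sum_{i\le t}(r_i-r)^2\lesssim\Omega.\tag{C.6}$$
For the normalized dynamics, (C.6) is trivial.

Next, $q_i$ is the direction of $q_{i-1}+\delta$, where $\delta=Z(r)\nabla G_i(y)/Z'(r_{i-1})$ and $\|\delta\|\lesssim\sqrt{\omega_i}$. Thus $q_i=q_{i-1}+P_{q_{i-1}}\delta+O(\|\delta\|^2)$. By (C.3) and $0\le Z''\le Z$,
$$\big\|\delta-\nabla G_i(rq_{i-1})/A(r)\big\|\lesssim\sqrt{\omega_i}\,|r_{i-1}-r|.$$
Set $v_i(q)=P_q\nabla G_i(rq)/A(r)$ and $w_i=\omega_i+(r_{i-1}-r)^2$. We have shown that
$$\|q_i-q_{i-1}-v_i(q_{i-1})\|\lesssim w_i.$$

Let $Q$ be the set of unit vectors $q$ with $rq\in\mathcal B$. Since $\mathcal B$ is convex, (C.3) shows that $v_J$ has norm and Lipschitz constant $\lesssim\sqrt{w_J}$ on $Q$. Also $w_{[t]}\lesssim\Omega$ and $\log_2t=O(d)$. For large $C$, Lemma B.3 gives $\|q_t-q_0\|\lesssim\sqrt\Omega$. Together with (C.6), this closes the induction.

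**Step 3: Retrieval.** The argument of $F$ at time $\tau_\mu$ lies in $\mathcal B$. The target has unnormalized weight at least $e^{rs-1}$, and by (C.4) the other weights sum to $O(kZ(r))$. Hence
$$\|x_{\tau_\mu}-\xi_\mu\|\le2(1-p_\mu)=O(kZ(r)e^{-rs}).\qquad∎$$

**Independent masks.** Among the first $\lceil2n\ln M\rceil$ independent masks, the number of occurrences of an index is binomial with mean $O(d)$. It vanishes with probability at most $M^{-2}$. So whp these masks cover $[M]$ and form a balanced schedule, and Theorem 4.2 applies to them.

*Proof of Corollary 4.2.1.* Take $s=\sqrt{1-\rho^2}$ and $\sigma\in(\rho,s)$. Whp all angles between memories are $\pi/2+o(1)$. A point within $\rho$ of $\xi_\mu$ makes an angle at most $\arcsin\rho$ with it, so its direction is an $(s,\sigma)$-cue.

Put $r=c\ln k$ with $c=2/(s+\sigma)$, so that $c\sigma<1<cs$. Then
$$\Omega\le Mk^{-2}e^{2c^2(\ln k)^2/d}+k^{-2(1-c\sigma)}.$$
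The hypothesis forces $k\ge d^C$, so Theorem 4.2 applies once $C$ is large. The error is at most $k^{1-cs+o(1)}\to0$. ∎

*Proof of Corollary 4.2.2.* By a union bound, Theorem 4.2 holds for all $n$ cyclic shifts of the sweep. After each retrieval, the direction is within $o(1)$ of $\xi_\mu$, so it is again a cue. It moves by at most $d^{-2}$ until the next retrieval, which obeys the same error bound. ∎

### C.4 Theorems 4.3 and 4.4

Adaptive gains and recurring memories both invalidate Lemma 3.1, so we use a Lyapunov function. Fix $a\in(s^2,1)$ and put
$$h(u)=(1-au^2)^{-d/2}=e^{dI(\sqrt a\,u)}.$$

**Lemma C.1.** There is a constant $H$ such that the following holds for large $d$. Let $q,z$ be unit vectors, and let $q'$ be uniform among the unit vectors at angle $\theta$ from $q$. Then
$$\mathbb E\,h(\langle q',z\rangle)-H\le|\cos\theta|\,\big(h(\langle q,z\rangle)-H\big).$$

*Proof.* The spherical Laplacian of $h(\langle\cdot,z\rangle)$ is $\Delta h=(1-u^2)h''-(d-1)uh'$. Using $1-u^2\le1-au^2$, we get
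$$\frac{\Delta h}h\le da-\frac{dau^2\,[d-1-(d+2)a]}{1-au^2}\le d-\frac{a(1-a)}2d^2u^2.$$
So $\Delta h+(d-1)h$ is positive only where $u^2=O(1/d)$, and there it is $O(d)$. For a large constant $H$, the function $f=h-H$ therefore satisfies $\Delta f+(d-1)f\le0$.

Let $m(\theta)$ be the mean of $f$ at angle $\theta$ from $q$. The divergence theorem gives
$$(m'\sin^{d-2}\theta)'\le-(d-1)\,m\sin^{d-2}\theta.$$
It follows that $(m'\cos\theta+m\sin\theta)\sin^{d-2}\theta$ is nonincreasing on $[0,\pi/2]$. It vanishes at $0$, so $m/\cos\theta$ is nonincreasing. This proves the claim for $\theta\le\pi/2$. Since $h$ is even, $m(\pi-\theta)=m(\theta)$. ∎

**Lemma C.2.** Suppose $\limsup(\ln k)/d<I(s)$. For $\bar r\ge0$ put $\bar\gamma=\inf_{r\ge\bar r}\gamma(r)$, and suppose that $k\bar\gamma\to\infty$ and $n\bar\gamma/d^2\to\infty$. For a sweep or independent masks, and for any adaptive gains,
$$\Pr(\text{retrieval and }r_{\tau_\mu-1}\ge\bar r)\to0.$$

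*Proof.* Write $\tau=\tau_\mu$ and $h_t=h(\langle q_t,q_0\rangle)$. Since $\Pr(\tau>Nn)\le e^{-N}$, it suffices to treat $\tau\le Nn$ for each fixed integer $N$.

**Step 1: Retrieval requires $h_{\tau-1}\ge k$.** Given $q_0$, we have $\xi_\mu=sq_0+\sqrt{1-s^2}\,v$ with $v$ uniform in $q_0^\perp$. The updates before $\tau$ do not depend on $v$. So whp the score of the target is at most
$$s\langle q_{\tau-1},q_0\rangle+(\ln k)^{1/4}/\sqrt d.\tag{C.7}$$

Whp, $\mathcal M_\tau$ contains at least $c_Nk$ other memories that have never been used, where $c_N>0$. This is immediate for a sweep. For independent masks, condition on $\tau$ and $\mathcal M_\tau$. Each other member is unused with probability $(1-k/(M-1))^{\tau-1}$, which is bounded below. These events are negatively correlated in pairs, so Chebyshev's inequality applies.

Given the state and the gain, the scores of the unused memories are independent copies of $U$. Choose $\eta>0$ with $(1-\eta)a>s^2$, and define $u_*$ by $dI(u_*)=(1-\eta)\ln k$. Then $u_*\asymp\sqrt{\ln k/d}$. By (B.1), whp one of these scores exceeds $u_*$.

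By (C.2) and (C.7), retrieval now forces $\langle q_{\tau-1},q_0\rangle\ge(1-o(1))u_*/s$. Since $I(xu)\ge x^2I(u)$ for $x\ge1$, this gives $h_{\tau-1}\ge k$.

**Step 2: Fresh updates.** Let $V=\ln(1+h/k)$. This function takes values in $[0,O(d)]$ and is $O(d)$-Lipschitz. Let $q'$ be the direction of $F_{\mathcal M}(rq)$, and put
$$f_{r,q,z}=V(\langle q',z\rangle)-V(\langle q,z\rangle).$$
For a fresh mask, Lemma C.1 and the bound $1-|\cos\theta|\ge\frac12\sin^2\theta$ give
$$\mathbb Ee^{f_{r,q,z}}\le1-\mathbb E(1-|\cos\theta|)\,\frac{h-H}{k+h}\le1+\frac Hk-\frac{\gamma(r)}4\mathbf 1\{h\ge k\},\tag{C.8}$$
where $h=h(\langle q,z\rangle)$.

**Step 3: Recurring memories.** Let $\widehat{\mathbb E}$ denote the average over all $k$-subsets of the stored memories. We claim that whp, simultaneously for all $r,q,z$,
$$\widehat{\mathbb E}f_{r,q,z}\le\mathbb Ee^{f_{r,q,z}}-1+\frac1k+\frac{O(d^2)}n.\tag{C.9}$$
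The principle that adaptive use of random subsamples resembles the use of fresh data also underlies Blanc (2023).

First fix one bounded symmetric function $f$ of $k$ memories. As in Hoeffding (1963, §5), $n\widehat{\mathbb E}f$ is an average, over partitions of $[M]$, of sums of $n$ independent copies of $f$. Jensen's inequality gives $\mathbb Ee^{n\widehat{\mathbb E}f}\le(\mathbb Ee^f)^n$. Hence
$$\Pr\big(\widehat{\mathbb E}f>\ln\mathbb Ee^f+x/n\big)\le e^{-x}.\tag{C.10}$$

Now let $\delta=e^{-Ld}$ for a large constant $L$. Partition the ranges of $q$ and $z$ into cells of diameter at most $\delta^5$. Partition the range of $r$ into $[\delta^{-2},\infty)$ and intervals of length at most $\delta^3$. There are $e^{O(d^2)}$ product cells. On each cell, $q'$ varies by $O(\delta)$, except with probability $O(k^2\sqrt d\,\delta)$ over a fresh mask. There are two cases.

- **Bounded $r$.** The map $F_{\mathcal M}$ is 1-Lipschitz, because its Jacobian is a covariance matrix of unit vectors. So it varies by at most $2\delta^3$ on the cell, and it suffices that $\|x\|>\delta$ at one fixed point of the cell. In (C.1), condition on the scores and on every $v_\nu$ except one whose weight is at least $1/k$. A coordinate of that vector has density $O(\sqrt d)$. Therefore $\Pr(\|x\|\le\delta)\le O(k\sqrt d\,\delta)\,\mathbb E\sum_\nu(1-u_\nu^2)^{-1/2}=O(k^2\sqrt d\,\delta)$.
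- **Unbounded $r$.** Except with the stated probability, all scores at one fixed $q$ in the cell differ by at least $\delta$. Throughout the cell, the output is then within $2ke^{-1/(2\delta)}$ of the same memory.

Let $\bar f$ be the supremum of $f_{r,q,z}$ over a cell. For every point of that cell and for large $L$,
$$\mathbb Ee^{\bar f}\le\mathbb Ee^{f_{r,q,z}}+e^{O(d)}\delta\le\mathbb Ee^{f_{r,q,z}}+1/k.$$
Apply (C.10) to each $\bar f$, with $x$ a large multiple of $d^2$, and use $\ln y\le y-1$. This proves (C.9).

**Step 4: Summation.** For independent masks, condition on the query and on memories satisfying (C.9). Each gain is chosen before the next mask is drawn. So (C.8) and (C.9), with $z=q_0$, bound every conditional increment of $V$. Summing over $Nn$ updates gives
$$\frac1n\sum_{t<Nn}\Pr(r_t\ge\bar r,\ h_t\ge k)\le O_N\Big(\frac1{k\bar\gamma}+\frac{d^2}{n\bar\gamma}\Big)+o(1)\to0.\tag{C.11}$$
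The event $\mu\in\mathcal M_{t+1}$ has probability $1/n$ and is independent of the past. Hence the left side of (C.11) bounds $\Pr(\tau\le Nn,\ r_{\tau-1}\ge\bar r,\ h_{\tau-1}\ge k)$.

For a sweep, consider the process in which all $n$ updates are fresh. It satisfies (C.11) with $N=1$, by (C.8) and $f\le e^f-1$. It agrees in law with the actual process before $\tau$, and $\tau$ is uniform, so the same bound follows. Step 1 finishes both cases. ∎

*Proof of Theorem 4.3.* Take $\bar r=0$. Lemma 3.2 gives $\bar\gamma\ge d/k$. Then $k\bar\gamma\ge d$ and $n\bar\gamma/d^2\ge M/(dk^2)\to\infty$, so Lemma C.2 applies. ∎

*Proof of Theorem 4.4.* Put $\kappa=g(b_0)$ and $\chi(b)=\psi(2b)-2\psi(b)>0$. By the definition of $g$,
$$\alpha-2\kappa+\chi(b_0)=\alpha-g(2b_0).\tag{C.12}$$

**Part 1.** Since $\alpha<I(s)$, we can choose $\sigma<s$ with $I(\sigma)>\alpha$. The random query is whp an $(s,\sigma)$-cue. For $b$ slightly above $b_0$, continuity and (C.12) give
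$$\alpha-2\kappa+\chi(b)<0,\qquad b\sigma-\psi(b)<\kappa<g(b).$$
With $r=bd$, both $\Omega$ and $kZ(r)e^{-rs}$ are exponentially small. Theorem 4.2 gives $\mathsf P\to1$.

**Part 2.** Choose $b$ slightly below $b_0$ with $\alpha-2\kappa+\chi(b)>0$, and put $\bar r=bd$.

*Gains below $\bar r$ cannot select the target.* Let $u_\mu$ be the score of the target. By (C.2), retrieval at gain $r$ requires $\sum_{\nu\ne\mu}e^{r(u_\nu-u_\mu)}<1$, where the sum runs over the mask. All exponents are then negative. The inequality therefore persists when we raise $r$ to $\bar r$, and raise $u_\mu$ to its bound $s+o(1)$ from (C.7).

Let $u_1=\psi'(b)$. Then $I(u_1)=bu_1-\psi(b)<g(b)<\kappa$. Among the unused memories from Step 1 of Lemma C.2, whp at least $e^{d(\kappa-I(u_1)-o(1))}$ have score at least $u_1$. So the raised sum is at least $e^{d(\kappa-g(b)-o(1))}>1$, and retrieval fails.

*Gains of at least $\bar r$ lose the query.* Since $\|x\|\le1$, (C.1) gives $\gamma(r)\ge\mathbb E\sum p_\nu^2(1-u_\nu^2)$. Choose $\bar u<1$ with $I(\bar u)>2\kappa$. A score exceeds $\bar u$ in absolute value with probability $o(1/k)$, while $\|p\|^2\ge1/k$ always. Thus $\gamma(r)\ge c\,\mathbb E\|p\|^2$. As $\|p\|$ is nondecreasing in $r$, it suffices to bound this mean at $r=\bar r$.

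Let $u_2=\psi'(2b)<s$, so that $e^{\bar ru_2}\le kZ(\bar r)$ for large $d$. Fix one memory in the mask. With probability at least $1/2$, the other unnormalized weights sum to at most $2kZ(\bar r)$. Hence
$$\mathbb E\|p\|^2\ge\frac k2\Pr(U\ge u_2)\Big(\frac{e^{\bar ru_2}}{3kZ(\bar r)}\Big)^2=e^{d(\chi(b)-\kappa+o(1))}.$$
Both $k\bar\gamma$ and $n\bar\gamma$ are therefore exponentially large. Lemma C.2 excludes retrieval at gains of at least $\bar r$, so $\mathsf P\to0$. ∎
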